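\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\title{\sffamily A Short Proof of the High-Probability Fast Rate\\
of SGD in the Interpolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit stochastic gradient descent on smooth convex losses that have a
common minimizer. Galli, Parletta and Paudice recently showed, by a
Bernstein-type martingale argument, that the average of $n$ iterates has error
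of order $\log(\beta^{-1})/n$ with probability $1-\beta$. We prove their
theorem in a few lines, by applying Markov's inequality to one product whose
factors are affine in the sample losses. This product has mean exactly one, so
there is no variance to bound, no moment generating function to estimate and no
parameter to tune. The assumptions are unchanged, both constants are smaller,
and the bound holds for all $n$ at once. A separate argument identifies the
best possible coefficient of $\log(\beta^{-1})$.
\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) minimizes an expected loss by following the
gradient of one sampled loss at a time. A problem is said to satisfy
\emph{interpolation} if a single point minimizes almost all sampled losses, as
happens when a model can fit its data exactly. On smooth convex problems of
this kind, the expected error of SGD after $n$ steps is of order $n^{-1}$
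\cite{SST10,VML19,LVLL21}.

Galli, Parletta and Paudice \cite{GPP26} showed that the same rate holds with
high probability, with no extra hypothesis on the noise. In the notation of
Section~\ref{sec:setting}, their main theorem \cite[Theorem~3.1]{GPP26} states
that for each $n\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{equation}\label{eq:gpp}
\Delta(\bar x_n)\le
\Big[\frac{1}{\bar\phi L}+\frac43\log\frac1\beta\Big]
\frac{L\|x_1-x_\star\|^2}{n}.
\end{equation}
Their proof centers the sample losses and bounds the conditional variances by
the unknown errors. It then derives a Bernstein estimate, builds a
one-parameter family of supermartingales, and chooses the parameter so that the
variance term can be moved to the left-hand side.

\paragraph{Contributions.}
We show that all of these steps can be omitted.
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq:gpp}; see
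Theorem~\ref{thm:main}. Apart from linearity and the tower rule for conditional
expectations, its only probabilistic tool is Markov's inequality. It replaces
the constants $1$ and $4/3$ by $\log2$ and $1$, and gives one event on which
the bound holds for every $n$.
\item As a complement, we show that the coefficient $4/3$ in \eqref{eq:gpp} can
be lowered to $1/2$ and no further; see Theorem~\ref{thm:sharp}. The short
proof does not depend on this result.
\end{itemize}
We do not treat the strongly convex, low-noise and nonconvex results of
\cite{GPP26}.

\subsection{Related Works}

\noindent\textbf{Fast Rates for SGD.}
In-expectation guarantees under interpolation cover constant step sizes
\cite{SST10,MBB18}, line search \cite{VML19} and Polyak step sizes
\cite{LVLL21}. For linear predictors on realizable data, \cite{Tel22} obtains
high-probability fast rates from a coupling with projected iterates and
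Freedman's variance-based inequality. The closest work to ours is
\cite{GPP26}, which contains the only earlier proof of \eqref{eq:gpp} that we
know. We take from it the setting, and the observation that the sample losses
and their sum are bounded along almost every run. That observation is reproved
in \eqref{eq:pathwise}.

\medskip
\noindent\textbf{Sums and Their Conditional Means.}
Comparing a sum of adapted $[0,1]$-valued variables with the sum of their
conditional means is a classical problem. Exponential bounds are due to
Freedman \cite{Fre73}, and the exact worst-case probabilities were recently
found by Storopoli \cite{Sto26}. Such comparisons underlie the online-to-batch
conversions of \cite{Lit89,Zha05,ACSZ23}. One could obtain a fast rate for SGD
by quoting one of them, but the probabilistic work would then lie inside the
quoted result. Our argument belongs to the same family and quotes none of
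them. The product it uses is a likelihood-ratio, or betting, martingale
\cite{Vil39,WR24}. A product of the same form appears in
\cite[Section~4.1]{Sto26}, where it bounds the probability that an adapted sum
is zero. We claim no novelty for this device. Our point is that, with the
losses scaled to $[0,1/2]$, it proves \eqref{eq:gpp} directly.

\section{Problem Setting}\label{sec:setting}

The goal is to minimize $F(x)=\E_{Z\sim\cP}[f(x,Z)]$ over $x\in\cX$. The four
assumptions in this section are those of \cite[Theorem~3.1]{GPP26}.

\begin{assumption}[Domain]\label{ass:domain}
The space $\cX$ is a real separable Hilbert space, on which $F$ attains a
finite minimum $F_\star$.
\end{assumption}

\begin{assumption}[Convex Smooth Losses]\label{ass:smooth}
The loss $f(\cdot,z)$ is convex and has an $L$-Lipschitz gradient for
$\cP$-almost all $z$, where $L>0$.
\end{assumption}

\begin{assumption}[Interpolation]\label{ass:interp}
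Some minimizer $x_\star$ of $F$ also minimizes $f(\cdot,z)$ for $\cP$-almost
all $z$.
\end{assumption}

\paragraph{Notation.}
Write $\Delta(x)\coloneqq F(x)-F_\star$ and
$\Delta(x,z)\coloneqq f(x,z)-f(x_\star,z)$. For almost all $z$ we have
$\nabla f(x_\star,z)=0$, so integrating the gradient along the segment from
$x_\star$ to $x$ gives
\begin{equation}\label{eq:smooth}
0\le\Delta(x,z)\le\frac L2\|x-x_\star\|^2\qquad\text{for all }x\in\cX.
\end{equation}
Relations between random variables are meant almost surely.

\paragraph{Stochastic Gradient Descent.}
From a fixed $x_1\in\cX$, the iterates and their averages are
\[
x_{k+1}=x_k-\eta_k\nabla f(x_k,Z_k),
\qquad
\bar x_n=\frac1n\sum_{k=1}^n x_k .
\]
The sample $Z_k\sim\cP$ is independent of the past
$\cF_k\coloneqq\sigma(x_1,\dots,x_k,Z_1,\dots,Z_{k-1})$. Writing
$\E_k\coloneqq\E[\,\cdot\mid\cF_k]$, we therefore have
$\E_k[\Delta(x_k,Z_k)]=\Delta(x_k)$. The step size $\eta_k\ge0$ may be random
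and may depend on $Z_k$, subject to the last assumption.

\begin{assumption}[Step Sizes]\label{ass:step}
For a constant $\bar\phi>0$ and some possibly random $\phi_k\ge\bar\phi$, the
point $x_\star$ of Assumption~\ref{ass:interp} satisfies
\begin{equation}\label{eq:step}
\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-2\phi_k\,\Delta(x_k,Z_k)
\qquad\text{for all }k\ge1 .
\end{equation}
\end{assumption}

Examples include constant step sizes in $(0,2/L)$, stochastic line search and
the stochastic Polyak step size \cite[Proposition~2.1]{GPP26}. As in
\cite{GPP26}, inequality \eqref{eq:step} is a hypothesis of the theorem, so the
proof does not rely on these examples.

\section{Convex Smooth Optimization}\label{sec:main}

We prove \eqref{eq:gpp} in a slightly stronger form.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:domain}--\ref{ass:step}, for every $x_1\in\cX$ and
$\beta\in(0,1)$,
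\[
\bbP\bigg(\forall n\ge1:\quad
\Delta(\bar x_n)\le
\Big[\frac{\log2}{\bar\phi L}+\log\frac1\beta\Big]
\frac{L\|x_1-x_\star\|^2}{n}\bigg)\ge1-\beta .
\]
\end{theorem}

Since $\log2<1$ and $1<4/3$, this implies \eqref{eq:gpp} for all values of
$n$, $\beta$ and $\bar\phi L$.

\begin{remark}
The first step below is shared with \cite{GPP26}. The second step,
\eqref{eq:product}, takes the place of the noise decomposition, the variance
bound (Lemma~3.3), the Bernstein estimate (Lemma~3.4) and the supermartingales
$\Psi_k(\lambda)$ of that paper. Only first moments of the losses appear, so no
term has to be absorbed at the end.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

The idea is to form a ratio of mean one, with the sample losses in the
numerator and the population errors in the denominator. Interpolation keeps the
numerator away from zero. Hence the denominator is rarely small, which means
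that the errors rarely have a large sum.

\paragraph{Bounding the Sample Losses.}
Let $D\coloneqq\|x_1-x_\star\|$. Since $\Delta(x_k,Z_k)\ge0$, summing
\eqref{eq:step} gives $\|x_k-x_\star\|\le D$ for all $k$, and
$2\bar\phi\sum_{k=1}^n\Delta(x_k,Z_k)\le D^2$. If $D=0$, all iterates equal
$x_\star$ and the theorem holds. Otherwise set
\[
u_k\coloneqq\frac{\Delta(x_k,Z_k)}{LD^2},
\qquad
v_k\coloneqq\E_k[u_k]=\frac{\Delta(x_k)}{LD^2}.
\]
The two bounds above and \eqref{eq:smooth} give
\begin{equation}\label{eq:pathwise}
u_k,v_k\in\Big[0,\frac12\Big],
\qquad
\sum_{k=1}^n u_k\le\frac1{2\bar\phi L}.
\end{equation}

\paragraph{A Product of Mean One.}
Let $W_n\coloneqq\prod_{k=1}^n\frac{1-u_k}{1-v_k}$, with $W_0=1$. Since
$W_{n-1}$ and $v_n$ are $\cF_n$-measurable,
\begin{equation}\label{eq:product}
\E_n[W_n]=W_{n-1}\,\frac{1-\E_n[u_n]}{1-v_n}=W_{n-1},
\qquad\text{and so}\qquad \E[W_n]=1 .
\end{equation}

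\paragraph{Final Bound.}
For $s\in[0,1/2]$ we have $4^{-s}\le1-s\le e^{-s}$. The first inequality holds
because $4^{-s}$ is convex and equals $1-s$ at both endpoints. By
\eqref{eq:pathwise},
\[
\log W_n\ \ge\ \sum_{k=1}^n v_k-(\log4)\sum_{k=1}^n u_k
\ \ge\ \sum_{k=1}^n v_k-\frac{\log2}{\bar\phi L}.
\]
By Markov's inequality, $W_n\le1/\beta$ with probability at least $1-\beta$,
and in that case
\begin{equation}\label{eq:final}
\sum_{k=1}^n v_k\le\frac{\log2}{\bar\phi L}+\log\frac1\beta .
\end{equation}
The events \eqref{eq:final} decrease with $n$, so their intersection also has
probability at least $1-\beta$. Finally,
$\Delta(\bar x_n)\le\frac{LD^2}{n}\sum_{k=1}^n v_k$ because $F$ is convex.
\qed

\section{Extensions}\label{sec:ext}

The proof of \eqref{eq:gpp} is now complete. This section answers a further
question, namely how small the coefficient of $\log(1/\beta)$ can be. The proof
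is in Appendix~\ref{app:ext}.

\paragraph{The Optimal Confidence Term.}
In \eqref{eq:pathwise} each loss was bounded through the initial distance to
$x_\star$. However, a large loss reduces the distance by \eqref{eq:step}, and
so lowers the bound \eqref{eq:smooth} on all later losses. Keeping track of
this effect gives the exact coefficient.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
\item Under Assumptions~\ref{ass:domain}--\ref{ass:step}, for every
$x_1\in\cX$ and $\beta\in(0,1)$,
\[
\bbP\bigg(\forall n\ge1:\quad
\Delta(\bar x_n)\le
\Big[\frac{1}{\bar\phi L}+\frac12\log\frac1\beta\Big]
\frac{L\|x_1-x_\star\|^2}{n}\bigg)\ge1-\beta .
\]
\item Let $C\ge0$ and $0\le c<1/2$. There are $n\ge1$, $\beta\in(0,1)$ and an
instance of Assumptions~\ref{ass:domain}--\ref{ass:step} with $\bar\phi L=1$
for which
\[
\bbP\bigg(\Delta(\bar x_n)>
\Big[C+c\log\frac1\beta\Big]\frac{L\|x_1-x_\star\|^2}{n}\bigg)>\beta .
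\]
\end{enumerate}
\end{theorem}

Part (i) is proved by induction on the remaining loss budget and the remaining
target. This method comes from gambling theory \cite{DS65}, and is used in
\cite[Theorem~9]{Sto26} for increments with a fixed upper bound. Here the upper
bound shrinks with the budget. Our one-step estimate adapts the secant argument
in the proof of \cite[Theorem~4.1]{GPP26}, and part (ii) reuses the example
behind \cite[Theorem~4.2]{GPP26}.

\section{Conclusions}

The high-probability fast rate of \cite{GPP26} follows from two bounds on the
sample losses and Markov's inequality for one product of mean one. A finer
argument shows that the optimal coefficient of $\log(1/\beta)$ is $1/2$. Both
arguments control the cumulative error $\sum_k\Delta(x_k)$, and neither gives a
rate for the last iterate.

\subsection*{AI use statement}
This note, including its proofs, was produced by an AI system.

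\begin{thebibliography}{ACSZ23}
\bibitem[Fre73]{Fre73}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix
\section{Appendix: Section~\ref{sec:ext}}\label{app:ext}

\subsection{A One-Step Estimate}

Let $h\coloneqq\bar\phi L$. Define the nondecreasing function
$G\colon[0,\infty)\to[0,1]$ by $G(0)=0$, by $G(r)=1$ for $r\ge1$, and by
\[
G(r)\coloneqq\exp\Big(-\frac{r+r^{-1}-2}{h}\Big)\qquad\text{for }0<r<1 .
\]

\begin{lemma}\label{lem:step}
Let $r\in(0,1)$, and let $U$ be a random variable with values in
$[0,\min\{1,h\}]$ and mean $a$. Then
\[
\E\Big[G\Big(r\,\frac{1-U}{1-ra}\Big)\Big]\le G(r).
\]
\end{lemma}

\begin{proof}
The function $w\mapsto\log G(e^w)$ has the nonincreasing derivative
$-\frac2h\sinh(\min\{w,0\})$, so it is concave. Its slope at $w=\log r$ is
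$m\coloneqq(r^{-1}-r)/h>0$. The tangent at that point gives
$G(ry)\le G(r)\,y^m$ for $y>0$, and this also holds at $y=0$. It therefore
suffices to show that
\[
\E[(1-U)^m]\le(1-ra)^m .
\]
If $m\le1$, Jensen's inequality gives $\E[(1-U)^m]\le(1-a)^m\le(1-ra)^m$.

Now let $m>1$. Since $mh=2\sinh(\log(1/r))\ge2\log(1/r)$, we have
$1-e^{-mh}\ge1-r^2=rmh$. Bounding $s\mapsto e^{-ms}$ by its secant on $[0,h]$,
we get
\[
(1-U)^m\le e^{-mU}\le1-\frac{1-e^{-mh}}{h}\,U\le1-mrU .
\]
Hence $\E[(1-U)^m]\le1-mra\le(1-ra)^m$, where the last step is Bernoulli's
inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

(i): Let $B_k\coloneqq\|x_k-x_\star\|^2/(2\bar\phi)$. By \eqref{eq:step} and
\eqref{eq:smooth},
\begin{equation}\label{eq:budget}
0\le B_{k+1}\le B_k-\Delta(x_k,Z_k),
\qquad
0\le\Delta(x_k,Z_k)\le hB_k .
\end{equation}
Fix $n$. We show by backward induction on $k\in\{1,\dots,n+1\}$ that, for every
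$\cF_k$-measurable $T>0$,
\begin{equation}\label{eq:induction}
\bbP\Big(\sum_{j=k}^n\Delta(x_j)>T\ \Big|\ \cF_k\Big)\le G(B_k/T).
\end{equation}
For $k=n+1$ the sum is empty and the claim holds. Let $k\le n$. On
$\{B_k\ge T\}$ the right-hand side is one. On $\{B_k=0\}$ we have $x_j=x_\star$
for all $j\ge k$, so the left-hand side is zero. On the remaining event
$\{0<B_k<T\}\in\cF_k$, put
\[
r\coloneqq\frac{B_k}{T},
\qquad
U\coloneqq\frac{\Delta(x_k,Z_k)}{B_k},
\qquad
a\coloneqq\E_k[U],
\qquad
T'\coloneqq T-\Delta(x_k)=T(1-ra),
\]
and set $T'\coloneqq T$ off this event. On the event, \eqref{eq:budget} gives
$0\le U\le\min\{1,h\}$, hence $T'>0$, and also
$B_{k+1}/T'\le r(1-U)/(1-ra)$. By the induction hypothesis for $T'$ and the
tower rule, the left-hand side of \eqref{eq:induction} is there at most
\[
\E_k\big[G(B_{k+1}/T')\big]
\le\E_k\Big[G\Big(r\,\frac{1-U}{1-ra}\Big)\Big]
\le G(r).
\]
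The last step is Lemma~\ref{lem:step}, applied to the conditional law of $U$
given $\cF_k$. This proves \eqref{eq:induction}.

The case $x_1=x_\star$ is trivial, so assume $B_1>0$. Take $k=1$ and
\[
T\coloneqq B_1\Big(2+h\log\frac1\beta\Big)
=\Big[\frac1{\bar\phi L}+\frac12\log\frac1\beta\Big]L\|x_1-x_\star\|^2 .
\]
Then $B_1<T$ and $G(B_1/T)\le\exp(-(T/B_1-2)/h)=\beta$. Letting $n\to\infty$ in
\eqref{eq:induction} gives $\bbP(\sum_{j\ge1}\Delta(x_j)>T)\le\beta$, and
convexity of $F$ yields (i).

\medskip
\noindent(ii): Choose $s>0$ with $s/2>C+c(s+1)$, which is possible because
$c<1/2$. Let $\beta\coloneqq e^{-s-1}$, and choose $n>s$ so large that
$(1-s/n)^n>\beta$. Take $\cX=\mathbb{R}$ and $f(x,z)=zx^2/2$, where $Z=1$ with
probability $s/n$ and $Z=0$ otherwise. Run SGD from $x_1=1$ with $\eta_k=1$, so
that $x_{k+1}=(1-Z_k)x_k$. Assumptions~\ref{ass:domain}--\ref{ass:step} hold
with $x_\star=0$ and $L=\phi_k=\bar\phi=1$.

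The event $Z_1=\dots=Z_n=0$ has probability $(1-s/n)^n>\beta$. On it
$\bar x_n=1$, and so
\[
\Delta(\bar x_n)=\frac{s}{2n}>\frac{C+c(s+1)}{n}
=\Big[C+c\log\frac1\beta\Big]\frac{L\|x_1-x_\star\|^2}{n}.
\]
This proves (ii). \qed

\end{document}
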